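\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumA}{A\hspace{-3pt}}
\newtheorem{assumM}{M\hspace{-3pt}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\MK}{\mathrm P}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\usig}{\underline{\sigma}}
\newcommand{\lp}[2]{\lVert #1\rVert_{L^{#2}}}

\title{Gaussian Approximation for Asynchronous Q-learning\\ by Skorokhod Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Gaussian approximation theorem of Rubtsov, Samsonov, Ulyanov and Naumov for averaged asynchronous Q-learning. With $n$ samples, $S$ states and $A$ actions, their theorem bounds the error over hyper-rectangles by $n^{-1/6}\log^4(nSA)$ at the best polynomial step size. Our proof uses no multivariate central limit theorem. Each state--action pair receives its own Brownian motion, and the trajectory is built from these by the one-dimensional Skorokhod embedding. This couples the averaged iterate directly to its Gaussian limit. The argument covers every step-size exponent $\omega\in(1/2,1)$, lowers the power of the logarithm from $4$ to $7/4$, and needs no lower bound on the eigenvalues of the limiting covariance.
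\end{abstract}

\section{Introduction}

Q-learning \cite{watkins} estimates the optimal action-value function $Q^\star\in\R^d$, $d=SA$, of a discounted Markov decision process. This function solves the Bellman equation
\[
Q^\star=r+\gamma\MK V^\star,\qquad V^\star(s)=\max_a Q^\star(s,a).
\]
The asynchronous algorithm follows a single trajectory and changes one entry of its estimate $Q_t$ at each step. The error of the Polyak--Ruppert average,
\[
\bar\Delta_n=\frac1n\sum_{t=1}^n(Q_t-Q^\star),
\]
is asymptotically normal on the scale $n^{-1/2}$. Simultaneous confidence intervals for $Q^\star$ call for a rate in the distance $d_K$ over hyper-rectangles. For step sizes of order $t^{-\omega}$, the main theorem of Rubtsov, Samsonov, Ulyanov and Naumov \cite[Theorem~2]{rsun} states that
\begin{equation}\label{eq:source}
d_K\bigl(\sqrt n\bar\Delta_n,\Sigma_\infty^{1/2}Y\bigr)\lesssim_{pr}
\frac{\log^4(dn)}{n^{1/2-\omega/2}}+\frac{\log^4(dn)}{n^{\omega-1/2}}+\frac{\log^{5/4}(d)\log(dn)}{n^{1/4}},
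\qquad Y\sim\mathcal N(0,I).
\end{equation}

The hardest part of their proof is a central limit theorem for general vector-valued martingales. It combines Lindeberg swapping, Stein's equation, Hessian estimates for its solution, and a stopping argument for the random quadratic variation. Applying it takes matrix concentration for Markov chains, bounds on the smallest eigenvalues of partial covariance sums, and Gaussian comparison.

All of this can be avoided. The martingale of Q-learning moves only in the coordinate $(s,a)$ being visited, and the law of the move depends only on $(s,a)$. It therefore consists of $d$ \emph{independent} scalar random walks, read at dependent random times. We embed each walk in its own Brownian motion. The elapsed Brownian times are within about $\sqrt n$ of deterministic values, and reading the motions at those values instead changes each coordinate by about $n^{1/4}$. The resulting vector is exactly Gaussian and has exactly the limiting covariance.

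\paragraph{Contributions}
\begin{itemize}[noitemsep]
\item We prove \eqref{eq:source} in a slightly stronger form, with explicit constants (Theorem~\ref{thm:main}). Besides basic properties of Brownian motion, we quote three classical facts: a moment inequality for scalar martingales, Skorokhod's embedding of one bounded random variable, and Nazarov's inequality.
\item The martingale central limit theorem and its supporting estimates are replaced by the coupling just described (Theorem~\ref{thm:coupling}), whose proof takes less than a page.
\item We remove the Markovian noise once, by a change of variable. One recursion then gives both the last-iterate moments (Theorem~\ref{thm:moments}) and the linearization of the average. It involves no matrix products and no upper and lower comparison sequences.
\end{itemize}

\paragraph{Related works}
To our knowledge, the proof in \cite{rsun} is the only earlier proof of \eqref{eq:source}. In Wasserstein distance, Liu obtained the rate $n^{-1/6}$ \cite{liu25} and then the sharp rate $n^{-1/4}$ \cite{liu26}. Those bounds do not give logarithmic dependence on $d$, and the usual passage from Wasserstein distance to $d_K$ costs a square root. An entropy-regularized algorithm is treated in \cite{entropy}, and other step-size schedules in \cite{blw}. General martingale bounds over rectangles are proved in \cite{ks,wlkr} by smoothing and Lindeberg swapping; see also \cite{susun}. We neither use nor reprove a result of that kind.

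The ingredients of our argument have precedents. Generating a Markov chain from independent lists of successors is the device Billingsley \cite{billingsley} used for the asymptotic normality of transition counts; see \cite{sbk} for such limit theorems for controlled chains. Skorokhod embedding is a classical source of rates for scalar martingales \cite{heydebrown}, and Theorem~\ref{thm:coupling} is a discrete analogue of Knight's theorem on orthogonal martingales \cite{knight}. Liu \cite{liu26} observes that the noise at $Q^\star$ is a martingale difference with diagonal covariance, and uses a Poisson solution that vanishes at $Q^\star$. Correcting the iterate by a Poisson solution is the perturbed-state method of stochastic approximation \cite{bmp,ky}. Subtracting an averaged noise sequence goes back at least to Tsitsiklis \cite{tsitsiklis}; we use it as in \cite{bravo,chandak}. The quadratic bound under an optimality gap is from \cite{li}. Splitting the average into a linear term and a remainder follows \cite{pj,rsun}, and we absorb the remainder by anti-concentration as \cite{rsun} does. What we add is the combination of successor lists with the embedding, which makes the high-dimensional limit theory unnecessary here.

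\paragraph{Notations}
Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm or the matrix norm it induces, $\lp{X}{p}=\E^{1/p}[\|X\|^p]$, and $\e_i$ are the coordinate vectors. We put
\[
d_K(X,X')=\sup_J|\Pb(X\in J)-\Pb(X'\in J)|,
\]
where $J$ runs over the sets $\prod_{j=1}^d(x_j,y_j]$ with $-\infty\le x_j\le y_j\le\infty$. The letter $C$ and the symbol $\lesssim$ refer to absolute constants. The symbol $\lesssim_{pr}$ also allows dependence on problem parameters, but no further dependence on $n$ or $d$. Finally,
\[
\ell=2+\log(dn).
\]

\section{Main results}

We first state the coupling, which concerns only the trajectory. We then describe the algorithm and deduce the Gaussian approximation.

\subsection{Gaussian coupling for transition martingales}\label{sec:coupling}

Let $\cS$ and $\cA$ be finite sets of sizes $S$ and $A$, and index the coordinates of $\R^d$ by pairs $i=(s,a)$. Given a transition kernel $\MK$, a policy $\pi_b$ and any law for $s_0$, draw
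\[
a_t\sim\pi_b(\cdot\mid s_t),\qquad s_{t+1}\sim\MK(\cdot\mid s_t,a_t).
\]
Write $z_t=(s_t,a_t)$ and $\bar z_t=(s_t,a_t,s_{t+1})$. The triples form a Markov chain on $\mathsf X=\cS\times\cA\times\cS$, whose kernel we denote by $\bar\MK$.

\begin{assumM}\label{M:mix}
The kernel $\bar\MK$ has a stationary law $\bar\mu(i,s')=\mu(i)\MK(s'\mid i)$ and an integer mixing time $\tau\ge1$: for all $x\in\mathsf X$ and $k\ge0$,
\[
d_{\rm tv}\bigl(\bar\MK^k(\cdot\mid x),\bar\mu\bigr)\le4^{-\lfloor k/\tau\rfloor}.
\]
\end{assumM}

\begin{assumM}\label{M:eta}
The function $\eta:\mathsf X\to[-H,H]$ satisfies $\sum_{s'}\MK(s'\mid i)\eta(i,s')=0$ for every pair $i$.
\end{assumM}

Set
\begin{equation}\label{eq:eps}
\eps_t=\eta(\bar z_t)\,\e_{z_t},\qquad
\sigma_i^2=\sum_{s'}\MK(s'\mid i)\eta(i,s')^2,\qquad
\Sigma_\eps=\operatorname{diag}\bigl(\mu(i)\sigma_i^2\bigr).
\end{equation}

\begin{theorem}\label{thm:coupling}
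Assume M\ref{M:mix} and M\ref{M:eta}, and let $n\ge1$. The trajectory and a vector $Z\sim\mathcal N(0,\Sigma_\eps)$ can be defined on one probability space so that, with probability at least $1-1/n$,
\[
\Bigl\|\frac1{\sqrt n}\sum_{t=0}^{n-1}\eps_t-Z\Bigr\|\lesssim\frac{H\sqrt\tau\,\ell^{5/4}}{n^{1/4}}.
\]
\end{theorem}

Appendix~\ref{app:coupling} contains the proof.

\subsection{Specification to Q-learning}

Fix a discount factor $\gamma\in(0,1)$ and put $H=(1-\gamma)^{-1}$. Starting from any $Q_0\in[0,H]^d$, the algorithm computes
\begin{equation}\label{eq:alg}
Q_{t+1}=Q_t+\alpha_t\Bigl(r(z_t)+\gamma\max_aQ_t(s_{t+1},a)-Q_t(z_t)\Bigr)\e_{z_t}.
\end{equation}
We write $\Delta_t=Q_t-Q^\star$, $\mu_{\min}=\min_i\mu(i)$ and $b=(1-\gamma)\mu_{\min}$.

\begin{assumA}\label{A:reg}
The sets $\cS,\cA$ are finite, and the reward is a function $r:\cS\times\cA\to[0,1]$.
\end{assumA}

\begin{assumA}\label{A:mix}
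Condition M\ref{M:mix} holds, and $\mu_{\min}>0$.
\end{assumA}

\begin{assumA}\label{A:step}
The step sizes are $\alpha_t=c_0(t+k_0)^{-\omega}$ with $\omega\in(1/2,1)$, $\alpha_0\le1$ and $bc_0k_0^{1-\omega}\ge2$.
\end{assumA}

\begin{assumA}\label{A:gap}
The optimal policy $\pi^\star$ is unique, and $\kappa\in(0,1]$ satisfies $V^\star(s)-Q^\star(s,a)\ge\kappa$ whenever $a\ne\pi^\star(s)$.
\end{assumA}

These are the assumptions of \cite{rsun}, without the spectral gap. The step-size condition is written there as $bc_0k_0^{1-\omega}\asymp1$ and is used in the form $bc_0k_0^{1-\omega}\ge8$, $\alpha_0\le1$. Remark~\ref{rem:steps} shows that \eqref{eq:source} needs neither inequality.

The noise of \eqref{eq:alg} at $Q^\star$ is the sequence $\eps_t$ of \eqref{eq:eps} for
\[
\eta(i,s')=r(i)+\gamma V^\star(s')-Q^\star(i)=\gamma\bigl(V^\star(s')-\MK V^\star(i)\bigr).
\]
This function satisfies M\ref{M:eta}, since $0\le V^\star\le H$. The $\eps_t$ are martingale differences, so their lagged covariances vanish and $\Sigma_\eps$ is the long-run covariance used in \cite{rsun}.

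\subsection{Gaussian approximation for Q-learning}

Let $D_\mu=\operatorname{diag}(\mu(i))$ and $(\MK^{\pi^\star}y)(i)=\sum_{s'}\MK(s'\mid i)\,y(s',\pi^\star(s'))$. Define\footnote{This is the matrix $G$ used in the proofs of \cite{rsun}. The display before Theorem~2 of that paper has $I-G$ in its place, which we read as a misprint.}
\[
G=D_\mu(I-\gamma\MK^{\pi^\star}),\qquad
\Sigma_\infty=G^{-1}\Sigma_\eps G^{-\top},\qquad
\usig^2=\min_i(\Sigma_\infty)_{ii}.
\]
The Neumann series gives $\|G^{-1}\|\le1/b$. The constants in \cite{rsun} contain negative powers of both $\usig$ and $\lambda_{\min}(\Sigma_\infty)$, so \eqref{eq:source} presupposes that both are positive. We need only $\usig>0$. Put
\[
M=H\Bigl(\frac\tau b+\frac1{\sqrt{\alpha_0}}\Bigr),\qquad
\Gamma_n=1+\sum_{t=0}^{n-1}\alpha_t,\qquad
\delta_n=\frac{M}{\sqrt{n\alpha_n}}+\frac{M^2\,\Gamma_n}{\kappa\sqrt n}+\frac{H\sqrt\tau}{n^{1/4}}.
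\]

\begin{theorem}\label{thm:main}
Assume A\ref{A:reg}--A\ref{A:gap} and $\usig>0$, and let $Y\sim\mathcal N(0,I)$. For every $n\ge1$, every $Q_0\in[0,H]^d$ and every law of $s_0$,
\begin{equation}\label{eq:explicit}
d_K\bigl(\sqrt n\bar\Delta_n,\Sigma_\infty^{1/2}Y\bigr)\lesssim\frac{\ell^{7/4}\,\delta_n}{b\,\usig}.
\end{equation}
Consequently, with a constant depending only on $\gamma,\mu_{\min},\tau,\kappa,\usig,c_0,k_0$ and $\omega$,
\begin{equation}\label{eq:rate}
d_K\bigl(\sqrt n\bar\Delta_n,\Sigma_\infty^{1/2}Y\bigr)\lesssim_{pr}
\frac{\log^{7/4}(dn)}{n^{1/2-\omega/2}}+\frac{\log^{7/4}(dn)}{n^{\omega-1/2}}.
\end{equation}
In particular, \eqref{eq:source} holds.
\end{theorem}

\begin{proof}
Run the algorithm on the trajectory given by Theorem~\ref{thm:coupling}, and put
\begin{equation}\label{eq:R}
R_n=G\sum_{t=1}^n\Delta_t-\sum_{t=0}^{n-1}\eps_t .
\end{equation}
Then $G^{-1}Z\sim\mathcal N(0,\Sigma_\infty)$ and
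\[
\sqrt n\bar\Delta_n-G^{-1}Z=G^{-1}\Bigl(\frac{R_n}{\sqrt n}+\frac1{\sqrt n}\sum_{t=0}^{n-1}\eps_t-Z\Bigr).
\]
Lemma~\ref{lem:linear} in Appendix~\ref{app:moments} gives $\lp{R_n}{\ell}\lesssim\ell\,(M\alpha_n^{-1/2}+M^2\Gamma_n/\kappa)$. By Markov's inequality, $\|R_n\|\le e\lp{R_n}{\ell}$ except with probability $e^{-\ell}\le1/n$. Together with Theorem~\ref{thm:coupling}, this shows that
\[
\Pb\bigl(\|\sqrt n\bar\Delta_n-G^{-1}Z\|>C\ell^{5/4}\delta_n/b\bigr)\le2/n.
\]
Lemma~\ref{lem:nazarov} now yields \eqref{eq:explicit} with an extra term $2/n$. That term is absorbed, because $\usig\le\|G^{-1}\|\max_i\sigma_i\le H/b$ and hence $\delta_n/(b\usig)\ge n^{-1/4}$.

For \eqref{eq:rate}, use
\[
\alpha_n\ge c_0(1+k_0)^{-\omega}n^{-\omega},\qquad
\Gamma_n\le2+\frac{c_0n^{1-\omega}}{1-\omega},\qquad
n^{-1/4}\le n^{-(1-\omega)/2}.
\]
Finally, $\usig>0$ forces $d\ge2$, so $\ell\lesssim\log(dn)$.
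\end{proof}

\paragraph{Discussion}
At $\omega=2/3$ the bound is $n^{-1/6}\log^{7/4}(dn)$. The constant no longer involves $\lambda_{\min}(\Sigma_\infty)$, the spectral gap or the density of the initial law. As in \cite{rsun}, it does involve $1/\mu_{\min}$, which is at least $d$. We never use this inequality to absorb a dimension factor.

\subsection{Moment bounds for Q-learning}

The estimate of $R_n$ rests on the following bound for the last iterate, proved in Appendix~\ref{app:moments}.

\begin{theorem}\label{thm:moments}
Assume A\ref{A:reg}--A\ref{A:step}. For all $t\ge0$ and $p\ge\max\{2,\log d\}$,
\[
\lp{Q_t-Q^\star}{p}\lesssim M\sqrt{p\,\alpha_t}.
\]
\end{theorem}

\paragraph{Discussion}
This takes the place of \cite[Theorem~3]{rsun} and has the same order $t^{-\omega/2}$. The two terms of $M$ come from the noise and from the initial error.

\section{Conclusion}

In the tabular setting, Gaussian approximation for averaged Q-learning reduces to $d$ scalar embeddings and a union bound. The reduction depends on each transition moving a single coordinate, so it does not apply as it stands to function approximation. The coupling error has order $n^{-1/4}$ up to logarithms. The exponent $1/6$ comes entirely from the remainder $R_n$, and we have not tried to improve it.

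\appendix

\section{Auxiliary results}\label{app:aux}

\subsection{Three classical facts}

\begin{lemma}[Martingale moments]\label{lem:rio}
If $\xi_t$ are martingale differences in $\R^d$ and $p\ge\max\{2,\log d\}$, then
\[
\Bigl\|\sum_t\xi_t\Bigr\|_{L^p}\le e\Bigl(p\sum_t\lp{\xi_t}{p}^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
For real martingale differences and $p\ge2$, one has $\lp{\sum_t\xi_t}{p}^2\le(p-1)\sum_t\lp{\xi_t}{p}^2$ \cite[Theorem~2.1]{rio}. Apply this to each coordinate, and use $\|x\|^p\le\sum_i|x_i|^p$ and $d^{1/p}\le e$.
\end{proof}

\begin{lemma}[Skorokhod embedding]\label{lem:sk}
Let $\zeta$ be a centered random variable with $|\zeta|\le H$, and let $B$ be a standard Brownian motion. There is a random pair $-H\le x_-\le0\le x_+\le H$, independent of $B$, such that $\theta=\inf\{t\ge0:B(t)\notin(x_-,x_+)\}$ satisfies
\[
B(\theta)\overset{d}{=}\zeta,\qquad\E\theta=\E\zeta^2,\qquad\lp{\theta}{p}\lesssim pH^2\quad(p\ge1).
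\]
\end{lemma}

\begin{proof}
The pair and the first two properties are Skorokhod's construction \cite[Section~8.1]{durrett}. If $\theta>kH^2$, the first $k$ increments of $B$ over intervals of length $H^2$ are all at most $2H$ in absolute value. Hence $\Pb(\theta>kH^2)\le\Pb(|B(1)|\le2)^k$, which gives the third property.
\end{proof}

\begin{lemma}[Anti-concentration]\label{lem:nazarov}
Let $\xi$ be a centered Gaussian vector in $\R^d$ whose coordinates have variance at least $\usig^2>0$. For any random vectors $X,X'$ on a common space and any $\delta>0$,
\[
d_K(X,\xi)\le d_K(X',\xi)+\Pb(\|X-X'\|>\delta)+\frac{\delta}{\usig}\bigl(\sqrt{2\log(2d)}+2\bigr).
\]
\end{lemma}

\begin{proof}
Nazarov's inequality \cite{cck} states that a centered Gaussian vector $\xi'$ in $\R^k$, possibly singular, with coordinate variances at least $\usig^2$ satisfies
\[
\Pb(\xi'\le y+\delta\mathbf 1)-\Pb(\xi'\le y)\le\frac\delta\usig\bigl(\sqrt{2\log k}+2\bigr),\qquad y\in\R^k.
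\]
Given a rectangle $J$, form $J^+$ and $J^-$ by moving every face outward or inward by $\delta$. Take $\xi'=(\xi,-\xi)$ and $k=2d$. The right-hand side above then bounds $|\Pb(\xi\in J^\pm)-\Pb(\xi\in J)|$, since faces have probability zero and infinite endpoints follow by a limit. On the event $\|X-X'\|\le\delta$, we have $X'\in J^-\Rightarrow X\in J\Rightarrow X'\in J^+$. The claim follows.
\end{proof}

\subsection{The Poisson equation}

Let $\E_s$ denote expectation given $s_0=s$. For $h:\mathsf X\to\R^d$, define
\[
Uh(s)=\sum_{k\ge0}\bigl(\E_s[h(\bar z_k)]-\bar\mu(h)\bigr).
\]
Under M\ref{M:mix}, the $k$th term has norm at most $2\cdot4^{-\lfloor k/\tau\rfloor}\max_x\|h(x)\|$. Summing these bounds and applying the Markov property at time $1$ give, respectively,
\begin{equation}\label{eq:poisson}
\|Uh(s)\|\le3\tau\max_x\|h(x)\|,\qquad
\E_s\bigl[h(\bar z_0)-\bar\mu(h)+Uh(s_1)-Uh(s_0)\bigr]=0.
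\end{equation}

\section{Proof of Theorem \ref{thm:moments} and linearization of the average}\label{app:moments}

\subsection{Noise decomposition}

Since $\alpha_t\le1$ and $1+\gamma H=H$, each update \eqref{eq:alg} replaces an entry by a convex combination of two numbers in $[0,H]$. Also, $\alpha_{t+1}/\alpha_t\ge1-1/(t+k_0)$, and $b\alpha_t(t+k_0)\ge2$ by A\ref{A:step}. Thus
\begin{equation}\label{eq:basic}
\|\Delta_t\|\le H,\qquad\|\Delta_{t+1}-\Delta_t\|\le H\alpha_t,\qquad
1-\frac{b\alpha_t}2\le\frac{\alpha_{t+1}}{\alpha_t}\le1.
\end{equation}
For $y\in\R^d$, let $V_y(s)=\max_a(Q^\star+y)(s,a)$ and
\[
F_y(i,s')=\bigl(r(i)+\gamma V_y(s')-Q^\star(i)-y(i)\bigr)\e_i,\qquad
f(y)=\bar\mu(F_y)=D_\mu\bigl(\gamma\MK(V_y-V^\star)-y\bigr).
\]
Then $\Delta_{t+1}=\Delta_t+\alpha_tF_{\Delta_t}(\bar z_t)$ and $F_0(\bar z_t)=\eps_t$. Both $F_y(x)$ and $f(y)$ are $2$-Lipschitz in $y$. The $i$th coordinate of $y+f(y)$ is at most $(1-\mu(i)+\gamma\mu(i))\|y\|$ in absolute value, so
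\begin{equation}\label{eq:contract}
\|y+f(y)\|\le(1-b)\|y\|.
\end{equation}

\begin{lemma}\label{lem:rec}
Assume A\ref{A:reg}--A\ref{A:step}. There are random vectors $X_t,\rho_t$ and martingale differences $m_t$ for the filtration $\mathcal F_t=\sigma(s_0,a_0,\dots,a_{t-1},s_t)$ such that
\begin{equation}\label{eq:rec}
X_{t+1}=X_t+\alpha_t\bigl(f(\Delta_t)+m_t+\rho_t\bigr)
\end{equation}
and
\[
\|X_t-\Delta_t\|\le6\tau H\alpha_t,\qquad
\|\rho_t\|\le9\tau H\alpha_t,\qquad
\|m_t-\eps_t\|\le16\tau\|\Delta_t\|.
\]
\end{lemma}

\begin{proof}
Let $u(y,s)=UF_y(s)$. By \eqref{eq:poisson} and linearity of $U$, this is $6\tau$-Lipschitz in $y$. Moreover $u(0,s)=0$, since $\E_s\eps_k=0$ for all $k$ and $f(0)=0$. Define
\begin{align*}
X_t&=\Delta_t+\alpha_tu(\Delta_t,s_t),\\
m_t&=F_{\Delta_t}(\bar z_t)-f(\Delta_t)+u(\Delta_t,s_{t+1})-u(\Delta_t,s_t),\\
\rho_t&=(\alpha_{t+1}/\alpha_t)\,u(\Delta_{t+1},s_{t+1})-u(\Delta_t,s_{t+1}).
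\end{align*}
Substitution gives \eqref{eq:rec}. Since $\Delta_t$ is $\mathcal F_t$-measurable, \eqref{eq:poisson} gives $\E[m_t\mid\mathcal F_t]=0$. The first bound follows from $\|u(\Delta_t,s)\|\le6\tau\|\Delta_t\|\le6\tau H$. By \eqref{eq:basic}, $\|\rho_t\|\le6\tau H\alpha_t+(b\alpha_t/2)\,6\tau H$. Finally, $\|m_t-\eps_t\|\le(2+2+12\tau)\|\Delta_t\|$.
\end{proof}

\subsection{The last iterate}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Let $W_0=0$ and $W_{t+1}=(1-\alpha_t)W_t+\alpha_tm_t$. Then $W_t$ is a combination of $m_0,\dots,m_{t-1}$ with deterministic scalar weights. The sum $q_t$ of the squared weights is at most $2\alpha_t$, since $q_0=0$ and, by induction and \eqref{eq:basic},
\[
q_{t+1}=(1-\alpha_t)^2q_t+\alpha_t^2\le2\alpha_t(1-\alpha_t/2)\le2\alpha_{t+1}.
\]
As $\|m_t\|\le17\tau H$, Lemma~\ref{lem:rio} gives $\lp{W_t}{p}\lesssim\tau H\sqrt{p\alpha_t}$.

Subtracting $W_{t+1}$ from \eqref{eq:rec} cancels the noise:
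\[
X_{t+1}-W_{t+1}=(1-\alpha_t)(X_t-W_t)+\alpha_t\bigl(X_t+f(\Delta_t)+\rho_t\bigr).
\]
By \eqref{eq:contract} at $y=X_t$ and Lemma~\ref{lem:rec}, the last bracket has norm at most $(1-b)\|X_t\|+21\tau H\alpha_t$. Since $\|X_t\|\le\|X_t-W_t\|+\|W_t\|$, the numbers $x_t=\lp{X_t-W_t}{p}$ satisfy
\[
x_{t+1}\le(1-b\alpha_t)x_t+C\tau H\sqrt p\,\alpha_t^{3/2},\qquad x_0\le H+6\tau H\alpha_0.
\]
Put $K=\max\{x_0/\sqrt{\alpha_0},\,2C\tau H\sqrt p/b\}$, so that $K\lesssim M\sqrt p$. If $x_t\le K\sqrt{\alpha_t}$, then by \eqref{eq:basic},
\[
x_{t+1}\le K\sqrt{\alpha_t}\,(1-b\alpha_t/2)\le K\sqrt{\alpha_{t+1}}.
\]
Hence $x_t\le K\sqrt{\alpha_t}$ for all $t$. Adding the bounds on $W_t$ and $X_t-\Delta_t$ gives
\begin{equation}\label{eq:moments}
\lp{X_t}{p}+\lp{\Delta_t}{p}\lesssim M\sqrt{p\alpha_t},
\end{equation}
which contains the claim.
\end{proof}

\subsection{The average}

\begin{lemma}\label{lem:linear}
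Assume A\ref{A:reg}--A\ref{A:gap}. For $p\ge\max\{2,\log d\}$, the remainder \eqref{eq:R} satisfies
\[
\lp{R_n}{p}\lesssim M\sqrt{p/\alpha_n}+pM^2\Gamma_n/\kappa.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rec},
\[
R_n=\underbrace{\sum_{t=0}^{n-1}\frac{X_t-X_{t+1}}{\alpha_t}}_{R^{(1)}}
+\underbrace{\sum_{t=0}^{n-1}(m_t-\eps_t)}_{R^{(2)}}
+\underbrace{\sum_{t=0}^{n-1}\bigl(f(\Delta_t)+G\Delta_{t+1}+\rho_t\bigr)}_{R^{(3)}}.
\]

\noindent\textbf{Bound for $R^{(1)}$.} Summation by parts gives
\[
R^{(1)}=\frac{X_0}{\alpha_0}-\frac{X_n}{\alpha_n}+\sum_{t=1}^n(\alpha_t^{-1}-\alpha_{t-1}^{-1})X_t.
\]
Apply \eqref{eq:moments} and $(\alpha_t^{-1}-\alpha_{t-1}^{-1})\sqrt{\alpha_t}\le2(\alpha_t^{-1/2}-\alpha_{t-1}^{-1/2})$. The resulting sum telescopes, so $\lp{R^{(1)}}{p}\lesssim M\sqrt{p/\alpha_n}$.

\medskip\noindent\textbf{Bound for $R^{(2)}$.} The summands are martingale differences of norm at most $16\tau\|\Delta_t\|$. Lemma~\ref{lem:rio} and \eqref{eq:moments} give $\lp{R^{(2)}}{p}\lesssim p\tau M\sqrt{\Gamma_n}\le pM^2\Gamma_n$.

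\medskip\noindent\textbf{Bound for $R^{(3)}$.} We have $f(y)+Gy=\gamma D_\mu\MK g_y$, where $g_y(s)=V_y(s)-V^\star(s)-y(s,\pi^\star(s))$. Always $\|g_y\|\le2\|y\|$. If $2\|y\|\le\kappa$, then $\pi^\star$ is greedy for $Q^\star+y$ and $g_y=0$. Hence $\|f(y)+Gy\|\le4\|y\|^2/\kappa$ for all $y$. Also $\|G(\Delta_{t+1}-\Delta_t)\|\le2H\alpha_t$. Using \eqref{eq:moments} with exponent $2p$, we obtain
\[
\lp{R^{(3)}}{p}\le\sum_{t=0}^{n-1}\Bigl(\frac4\kappa\lp{\Delta_t}{2p}^2+11\tau H\alpha_t\Bigr)\lesssim\frac{pM^2\Gamma_n}\kappa.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:steps}
The bound \eqref{eq:rate} holds for all $c_0,k_0>0$. Choose an integer $t_0$ such that A\ref{A:step} holds with $k_0+t_0$ in place of $k_0$. Since $\|Q_{t+1}\|\le(1+2\alpha_t)\|Q_t\|+\alpha_t$, the iterates up to time $t_0$ lie in $[-H',H']^d$ for some $H'$ with $H\le H'\lesssim_{pr}1$. This cube is invariant afterwards. Our proofs use $H\ge1$ only as a bound in M\ref{M:eta} and \eqref{eq:basic}. They therefore apply, conditionally on $\mathcal F_{t_0}$ and with $2H'$ for $H$, to the average over $t_0<t\le t_0+n$. Shifting the window back changes $\sqrt n\bar\Delta_n$ by at most $2t_0H'/\sqrt n$, and Lemma~\ref{lem:nazarov} absorbs this change.
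\end{remark}

\section{Proof of Theorem \ref{thm:coupling}}\label{app:coupling}

\paragraph{Step 1: A list of successors for each pair.}
Take independent standard Brownian motions $B_i$, $i\in\cS\times\cA$. Apply Lemma~\ref{lem:sk} to $B_i$ and the law of $\eta(i,s')$ under $s'\sim\MK(\cdot\mid i)$. Restart at the stopping time with a fresh interval, and repeat. By the strong Markov property, the successive durations and increments $(\theta_{i,k},\zeta_{i,k})_{k\ge1}$ are i.i.d. With fresh randomness, draw $s'_{i,k}$ from $\MK(\cdot\mid i)$ conditioned on $\eta(i,\cdot)=\zeta_{i,k}$. The entries $(s'_{i,k},\theta_{i,k})$ are then independent over all $(i,k)$, their law depends only on $i$, and
\begin{equation}\label{eq:lists}
s'_{i,k}\sim\MK(\cdot\mid i),\qquad
\E\theta_{i,k}=\sigma_i^2,\qquad
B_i\Bigl(\sum_{j\le k}\theta_{i,j}\Bigr)=\sum_{j\le k}\eta(i,s'_{i,j}).
\end{equation}
Let $v=(\mu(i)\sigma_i^2)_i$ and define
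\[
Z_i=B_i(nv_i)/\sqrt n .
\]
The $B_i$ are independent and the times $nv_i$ are deterministic, so $Z\sim\mathcal N(0,\Sigma_\eps)$.

\paragraph{Step 2: The trajectory.}
Draw $s_0$ and the actions $a_t\sim\pi_b(\cdot\mid s_t)$ with randomness independent of Step~1. If time $t$ is the $k$th visit to the pair $i$, read entry $(i,k)$: set $(s_{t+1},\theta_t)=(s'_{i,k},\theta_{i,k})$. Let $\mathcal G_t$ be generated by $s_0$ and $(a_j,s_{j+1},\theta_j)_{j<t}$.

Whether entry $(i,k)$ is read at time $t$ is decided without looking at that entry, and on this event the history up to $a_t$ does not involve it either. So, given $\mathcal G_t$ and $a_t$, the pair $(s_{t+1},\theta_t)$ has the law of an entry of list $z_t$. In particular, the trajectory has the law prescribed in Section~\ref{sec:coupling}. By \eqref{eq:lists},
\begin{equation}\label{eq:timechange}
\sum_{t=0}^{n-1}\eps_t=\bigl(B_i(T_i)\bigr)_i,\qquad\text{where}\quad T=\sum_{t=0}^{n-1}\theta_t\,\e_{z_t}.
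\end{equation}

\paragraph{Step 3: Concentration of the elapsed times.}
Let $h(i,s')=\sigma_i^2\e_i$, so that $\bar\mu(h)=v$ and $\|h(x)\|\le H^2$. By Step~2 and \eqref{eq:poisson}, the vectors
\[
\xi_t=\theta_t\e_{z_t}-v+Uh(s_{t+1})-Uh(s_t)
\]
are martingale differences for $(\mathcal G_t)$. Lemma~\ref{lem:sk} and \eqref{eq:poisson} give $\lp{\xi_t}{\ell}\lesssim H^2(\ell+\tau)\lesssim H^2\tau\ell$. Since
\[
T-nv=\sum_{t=0}^{n-1}\xi_t+Uh(s_0)-Uh(s_n),
\]
Lemma~\ref{lem:rio} with $p=\ell$ and Markov's inequality give
\begin{equation}\label{eq:clock}
\Pb(\|T-nv\|>w)\le e^{-\ell},\qquad w=CH^2\tau\ell^{3/2}\sqrt n.
\end{equation}

\paragraph{Step 4: Passing to deterministic times.}
Apply the reflection principle to $B_i$ run forward and backward from the fixed time $nv_i$. This gives
\begin{equation}\label{eq:reflect}
\Pb\Bigl(\sup_{t\ge0,\ |t-nv_i|\le w}|B_i(t)-B_i(nv_i)|>\sqrt{2w\ell}\Bigr)\le4e^{-\ell}.
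\end{equation}
The event in \eqref{eq:clock} and the $d$ events in \eqref{eq:reflect} have total probability at most $5de^{-\ell}<1/n$. This union bound needs no independence between $T$ and the $B_i$. Outside these events, \eqref{eq:timechange} yields
\[
\Bigl\|\frac1{\sqrt n}\sum_{t=0}^{n-1}\eps_t-Z\Bigr\|
=\max_i\frac{|B_i(T_i)-B_i(nv_i)|}{\sqrt n}
\le\sqrt{\frac{2w\ell}n}\lesssim\frac{H\sqrt\tau\,\ell^{5/4}}{n^{1/4}}.
\]
This proves Theorem~\ref{thm:coupling}.\qed

\end{document}
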